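# Overshooting Safely in CrowdCache: A Sharp Step-Size Law for Dense Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CrowdCache framework, mobile edge devices compute the Nash equilibrium (NE) of a storage-sharing game by averaging their estimates with Metropolis weights and taking projected gradient steps. The available guarantees require a step-size below $2/L_1$, where $L_1$ is the largest curvature of a device's objective, yet the method has been run successfully above this value. We ask how large the step-size can be. The answer is governed by the *turnover* $\rho$, the largest fraction of a device's averaging weight that does not stay on the same links from one round to the next. Over jointly connected undirected networks whose minimum degree tends to infinity, the exact worst-case threshold is $2/(\gamma+2a\rho/(1+\rho))$, where $\gamma$ is the price slope and $a=L_1-\gamma$. As $\gamma\to0$ this becomes $(1+1/\rho)/L_1$. Below the threshold the algorithm converges linearly from every initialization, and above it devices can alternate forever between empty and full caches. We also give a local step-size rule that is valid for all degrees. When the NE is interior and the weight matrices have a uniform spectral gap, the asymptotic time constant can be sublinear in the number of devices.

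## I. Introduction

Caching popular content on mobile edge devices (MEDs) relieves the backhaul, provided that their owners are paid for the storage. Nguyen, Cheng, Nguyen and Nedić [1] model this market as a game among $N$ MEDs. They compute its NE with DCrowdCache, in which every MED keeps an estimate of all actions. In each round, a MED averages this estimate with those of its current neighbors and then corrects its own entry by a projected gradient step of size $\alpha$.

Averaging dilutes each correction over $N$ estimates. Accordingly, the iteration counts reported in [1] grow almost linearly with $N$. The obvious remedy is a larger step-size, but existing theory leaves little room for one. The proof in [1] requires $\alpha L_1<2/N$, and the sharper analysis of Bianchi and Grammatico [2] requires $\alpha L_1<2$, among other conditions.

The value $2$ looks like a natural barrier. Beyond it, an unprojected step can overshoot so far that it increases the objective of the MED taking it, and full-information gradient play is unstable at an interior NE. Nevertheless, the simulations in [1] use $\alpha=20$ with quadratic cost coefficients up to $0.1$, so that $\alpha L_1$ is roughly $4$ or more. *How far may a MED overshoot, and which feature of the network sets the limit?*

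The limit is set by how long MEDs keep their neighbors. A MED that passes a correction to the same neighbors from which it has just read sees most of its overshoot averaged away. A MED that reads from one group and writes to another can instead drive the two groups apart.

**Contributions.** We prove linear convergence, with capacity constraints and arbitrary initial estimates, under a local step-size condition that involves neither $N$ nor a spectral gap (Theorem 1). We show that the resulting threshold is exact, including its constant, for every turnover level in the limit of large degrees (Theorem 2). For interior equilibria and a uniform spectral gap, we show that the asymptotic rate grows in proportion to the step-size up to a constant fraction of the threshold, with a matching bound on fixed graphs (Theorem 3). The main tool is a lower bound on the energy that two consecutive averaging rounds remove from a correction (Lemma 3).

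## II. System Model

We use the model of [1], with a set $\mathcal I$ of $N\ge2$ MEDs.

**Mobile edge devices:** MED $i$ offers storage $x_i\in X_i=[0,C_i]$ at cost $Q_ix_i^2+h_ix_i$, where $Q_i,C_i>0$.

**Content provider:** The provider pays $\bar P-\gamma\sum_jx_j$ per unit, where $\gamma>0$. Hence MED $i$ minimizes
$$J_i(x)=Q_ix_i^2+h_ix_i-\Big(\bar P-\gamma\sum_{j}x_j\Big)x_i .$$

## III. Game Theoretic Model and NE Analysis

Define
$$a_i=2Q_i+\gamma,\qquad a=\max_ia_i,\qquad M=\operatorname{diag}(a_i)+\gamma\mathbf 1\mathbf 1^{\mathsf T},$$
and let $L_1=a+\gamma$ and $\mu=\lambda_{\min}(M)\ge\min_ia_i$. The game mapping $F=(\nabla_iJ_i)_{i\in\mathcal I}$ is the gradient of
$$\Phi(x)=\tfrac12x^{\mathsf T}Mx+\langle h-\bar P\mathbf 1,x\rangle .$$
This is the classical potential of a Cournot game [3]. Since $\Phi$ is $\mu$-strongly convex, there is a unique NE $x^*\in X=\prod_iX_i$. It is characterized by
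$$\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in X.\tag{1}$$

## IV. Decentralized Algorithm with Large Step-Sizes

In round $k$ the MEDs communicate over an undirected graph $\mathbb G_k$, in which MED $i$ has $d_k^i$ neighbors other than itself.

**Assumption 1.** There is an integer $B\ge1$ such that the union of $\mathbb G_{mB},\dots,\mathbb G_{(m+1)B-1}$ is connected for every $m\ge0$.

The Metropolis matrix $W_k$ of [1] gives each link $\{i,l\}$ the weight $1/(2+\max\{d_k^i,d_k^l\})$ and puts the remaining weight of each row on the diagonal. It is symmetric and doubly stochastic, and its positive entries are at least $1/(N+1)$. Moreover,
$$[W_k]_{ii}\ge\frac{2}{d_k^i+2}\ge2[W_k]_{il}\qquad\text{for }l\ne i.\tag{2}$$

Row $z_k^i$ of the matrix $\mathbf z_k\in\mathbb R^{N\times N}$ is the estimate held by MED $i$, and $z_k^{ii}=x_k^i$ is its action. We allow the step-size to depend on the MED and on the round. The original algorithm is the case $\alpha_k^j\equiv\alpha$.

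> **Algorithm 1: DCrowdCache**
>
> Choose any $\mathbf z_0$. For $k=0,1,\dots$:
> 1. Average: $\mathbf y_k=W_k\mathbf z_k$.
> 2. Each MED $j$ computes $g_k^j=\nabla_jJ_j(y_k^j)$ and $x_{k+1}^j=\Pi_{X_j}[y_k^{jj}-\alpha_k^jg_k^j]$.
> 3. With the corrections $u_k^j=x_{k+1}^j-y_k^{jj}$, set $\mathbf z_{k+1}=\mathbf y_k+\operatorname{diag}(u_k)$.

**Definition 1.** Let $O_k$ be the entrywise minimum of $W_k$ and $W_{k+1}$. The *retained weight* of MED $j$ is $\theta_k^j=\sum_{l\ne j}[O_k]_{jl}$. The network has *turnover at most* $\rho\in(0,1]$ if $\theta_k^j\ge1-\rho$ for all $j$ and $k$.

On $d$-regular graphs in which each MED replaces at most $m$ neighbors per round, we can take $\rho=(m+2)/(d+2)$. Weight that a MED puts on itself counts as turnover, so a fixed but irregular graph can have a large $\rho$. Every network has turnover at most $1$.

The step-size condition is stated in terms of the local quantities
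$$\Lambda_k^j=\theta_k^j(2-\theta_k^j)+4\sum_{l\ne j}\frac{[O_k]_{jl}^2}{\theta_k^l},\qquad R_k^j=1-\frac{(\theta_k^j)^2}{\Lambda_k^j}\in[0,1],$$
with the convention $0/0=0$.

**Lemma 1.** *If the turnover is at most $\rho$ and all degrees are at least $d\ge0$, then*
$$R_k^j\le R(\rho,d):=1-\frac{(1-\rho)^2}{1-\rho^2+4/(d+2)} .$$
*Furthermore, $R_k^j\le4\rho$ and $\Lambda_k^j-2\theta_k^j+1\le10\rho$.*

Our main convergence result is the following. We write $\mathbf x^*=\mathbf 1(x^*)^{\mathsf T}$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that, for some $\chi>0$ and all $j$ and $k$,*
$$\alpha_k^j\ge\chi\qquad\text{and}\qquad\alpha_k^j\,(\gamma+a_jR_k^j)\le2-\chi .$$
*Then, for every $\mathbf z_0$, the iterates $\mathbf z_k$ converge to $\mathbf x^*$ at a linear rate. In particular, if the turnover is at most $\rho$ and all degrees are at least $d$, this holds for every common step-size*
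$$0<\alpha<\frac{2}{\gamma+aR(\rho,d)} .\tag{3}$$

**Remark 1.** The rule $\alpha_k^j=1/(\gamma+a_jR_k^j)$ satisfies the hypothesis on every network, and it can be implemented locally. MED $j$ does not need $x_{k+1}^j$ until it transmits its estimate in round $k+1$. If degrees are exchanged first, it learns its row of $W_{k+1}$ and hence $\theta_k^j$. One further exchange of a scalar with its neighbors gives $R_k^j$. No MED needs to know $N$, $B$, a bound on the turnover, or another MED's costs.

## V. Performance Analysis

### A. Sensitivity to turnover

As $d\to\infty$, the bound (3) increases to
$$\alpha^*(\rho)=\frac{2}{\gamma+\dfrac{2\rho}{1+\rho}\,a}.$$
Thus $\alpha^*(1)=2/L_1$, and $\alpha^*(\rho)L_1\to1+1/\rho$ as $\gamma\to0$. Table I shows that much of the gain is available at moderate degrees.

| | $\rho=1$ | $\rho=0.5$ | $\rho=0.25$ | $\rho=0.1$ | $\rho=0.05$ |
|---|---|---|---|---|---|
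| $d=38$ | 2 | 2.8 | 4.3 | 7.7 | 11.2 |
| $d=98$ | 2 | 2.9 | 4.7 | 9.3 | 15.3 |
| $d\to\infty$ | 2 | 3 | 5 | 11 | 21 |

*Table I: The bound on $\alpha L_1$ given by (3) as $\gamma\to0$, rounded down.*

For example, $\alpha L_1=4$ is safe when $\rho<1/3$, the degrees are large enough and $\gamma$ is small enough. We have not checked whether the mobility traces used in [1] meet these conditions.

The next result shows that $\alpha^*(\rho)$ cannot be improved.

**Theorem 2.** *Fix $\rho\in(0,1]$, $\gamma>0$ and $Q>0$, and let $a=2Q+\gamma$.*

*(a) Let $\alpha>\alpha^*(\rho)$. There are fixed connected graphs with turnover at most $\rho$ and arbitrarily large minimum degree, and games with all $Q_i=Q$, for which Algorithm 1 has a trajectory of period two. Along it, some MEDs alternate between offering nothing and offering their full capacity.*

*(b) Let $\alpha L_1>1+1/\rho$. The same conclusion holds with the fixed graph replaced by a sequence of unit-disk graphs that satisfies Assumption 1 with $B=2$. In this sequence only one MED moves, and all entries of $W_k$ are arbitrarily small.*

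In part (a) the turnover comes from self-weights. Part (b) shows that motion alone produces the same limit as $\gamma\to0$, and that one commuting MED is enough.

### B. Time complexity analysis

The *convergence factor* of a trajectory is $\omega=\limsup_k\|\mathbf z_k-\mathbf x^*\|^{1/k}$, and its *time constant* is $1/(1-\omega)$.

**Theorem 3.** *Suppose that $x^*$ lies in the interior of $X$ and that all MEDs use the step-size $\alpha>0$.*

*(a) Suppose that the turnover is at most $\rho$ and that $\|W_k-\mathbf 1\mathbf 1^{\mathsf T}/N\|_2\le\sigma<1$ for all $k$. If $\alpha\le1/(\gamma+4a\rho)$, then every trajectory satisfies*
$$\omega\le1-c\,\frac{\alpha\mu(1-\sigma)}{N},$$
*where $c>0$ is an absolute constant.*

*(b) On every fixed connected graph, if $\alpha\gamma\le1$ and $\alpha\mu\le N/6$, then some trajectory satisfies $\omega\ge1-3\alpha\mu/N$.*

The largest step-size allowed in part (a) gives the time constant
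$$O\!\left(\frac{N(\gamma+a\rho)}{\mu(1-\sigma)}\right).$$
Consider $d$-regular graphs with $\sigma$ bounded away from $1$, in which each MED replaces $O(1)$ neighbors per round. If $a=O(\mu)$ and $\gamma=O(\mu/d)$, the time constant is $O(N/d)$. In contrast, part (b) shows that on a fixed graph with $N\ge12$, *every* step-size below $2/L_1$ has a worst-case time constant of at least $N/6$. No refinement of the analysis within the previously known range could therefore give this gain.

**Remark 2.** Theorem 3 describes the phase in which the projections are inactive. It does not bound the initial phase, during which the capacities limit the corrections. For equilibria on the boundary of $X$ we claim only the linear convergence of Theorem 1.

## VI. Related Work

Linear convergence of consensus-based gradient play was proved for unconstrained games on fixed graphs in [4], for time-varying doubly stochastic weights in [2], and for time-varying directed graphs in [5]. Proximal variants are studied in [6]. The closest result is Theorem 1 of [2], which treats the same iteration as Algorithm 1. For our game it requires $\alpha<2\mu/\|M\|_2^2\le2/L_1$, together with a condition on $\sigma$, and the time constant it certifies is at least of order $N$. These works cover strongly monotone games that need not have a potential, whereas our proofs use one.

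In decentralized gradient descent, the network reduces the admissible step-size, to $(1+\lambda_{\min}(W))/L$ for $L$-smooth objectives [7]. Vogels, Hendrikx and Jaggi [8] show that a large effective number of neighbors permits larger learning rates in stochastic optimization, because gradient noise is averaged. Our effect is deterministic and arises because each MED corrects only one coordinate. Slowly varying networks have been studied in connection with accelerated consensus [9], [10], where the question is how quickly an average can be computed.

Our proofs borrow three ideas. The loss of variance under doubly stochastic averaging is standard [11], and energy arguments for NE seeking appear in [12]. Bounding an energy from below by a test flow is Thomson's principle [13]. The new step is a flow that spans two consecutive rounds. We are not aware of an earlier guarantee for Algorithm 1 beyond $2/L_1$, or of an earlier threshold in terms of turnover.

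## VII. Conclusion

On dense networks, the largest safe step-size of DCrowdCache is determined by the turnover of the links. MEDs can measure this quantity locally and overshoot accordingly. For interior equilibria on well-connected networks, doing so shortens the asymptotic time constant in proportion to the step-size. The threshold is a worst-case one, and the corresponding limit under random mobility remains open.

## Appendix

### A. Notations and Terminologies

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $e_j$ for the $j$-th unit vector. The energy that round $k$ removes from a vector $v$ is
$$D_k(v)=\|v\|^2-\|W_kv\|^2=\sum_{i,l}[W_k]_{il}\big(v_l-[W_kv]_i\big)^2 .$$

Fix a column $j$ and let $\delta_k^{il}=z_k^{lj}-y_k^{ij}$. Then $D_k(\mathbf z_ke_j)=\sum_{i,l}[W_k]_{il}(\delta_k^{il})^2$. We split this sum into three parts:

- $D^{\rm in}_{k,j}$ contains the terms with $i=j$.
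- $D^{\rm out}_{k,j}$ contains the terms with $l=j$ and $i\ne j$.
- $D^{\rm far}_{k,j}$ contains the terms with $i\ne j$ and $l\ne j$.

The energy that we charge to the correction $u_k^j$ is
$$E_k^j=D^{\rm in}_{k,j}+\tfrac12D^{\rm far}_{k,j}+\tfrac12D^{\rm far}_{k+1,j}+D^{\rm out}_{k+1,j}.$$
We denote by $\hat E_k^j$ the same expression with its last term replaced by $\sum_{i\ne j}[W_{k+1}]_{ij}(\delta_{k+1}^{ij}-u_k^j)^2$.

### B. Proof of Lemma 1

Drop the index $k$ and write $\Sigma=\sum_{l\ne j}O_{jl}^2/\theta^l$. The two bounds on $R^j$ are trivial for $\rho=1$. If $\rho<1$ and all off-diagonal weights are at most $\varepsilon$, then $\Sigma\le\varepsilon\theta^j/(1-\rho)$. Hence
$$1-R^j\ge\frac{\theta^j}{2-\theta^j+4\varepsilon/(1-\rho)}\ge\frac{(1-\rho)^2}{1-\rho^2+4\varepsilon}.$$
The choice $\varepsilon=1/(d+2)$ gives the first bound. All diagonal weights are at most $\rho$, so (2) also allows $\varepsilon=\rho/2$. This gives $R^j\le(4\rho-2\rho^2)/(1+2\rho-\rho^2)\le4\rho$.

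If $\rho\le1/2$, the choice $\varepsilon=\rho/2$ gives $\Sigma\le\rho$. Otherwise, $O_{jl}\le\theta^l$ gives $\Sigma\le1\le2\rho$. In both cases $\Lambda^j-2\theta^j+1=1-(\theta^j)^2+4\Sigma\le10\rho$. ∎

### C. Basic Results

**Lemma 2.** *Let Assumption 1 hold and fix $j$. Suppose that the vectors $\xi_k\ge0$ satisfy $\xi_{k+1}\le W_k\xi_k$ and $[\xi_k]_j=0$ for all large $k$. Then $\xi_k\to0$ at a linear rate.*

*Proof.* Let $s$ be a large multiple of $B$. From time $s$ on, the largest entry of $\xi_k$ is nonincreasing. Let
$$A_t=\big\{i:[\xi_{s+t}]_i\le(1-(N+1)^{-t})\max(\xi_s)\big\}.$$
Then $j\in A_0$. Since positive weights are at least $1/(N+1)$, the set $A_{t+1}$ contains $A_t$ and all its neighbors in $\mathbb G_{s+t}$. Assumption 1 gives $A_{NB}=\mathcal I$, so the largest entry shrinks by a fixed factor every $NB$ rounds. ∎

The next lemma uses only steps 1 and 3 of Algorithm 1, so it holds for arbitrary corrections.

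**Lemma 3.** *For all $j$ and $k$,*
$$E_k^j\ge(1-R_k^j)(u_k^j)^2 .\tag{4}$$
*If the turnover is at most $\rho$, then also*
$$\hat E_k^j\le2\big(E_k^j-(u_k^j)^2\big)+40\rho\,(u_k^j)^2 .\tag{5}$$

*Proof.* Write $u=u_k^j$, $\theta=\theta_k^j$, $\Lambda=\Lambda_k^j$ and $O=O_k$. Let $p$ and $p'$ be the $j$-th rows of $W_k$ and $W_{k+1}$. Put $b_l=O_{jl}$ for $l\neq j$ and $b_j=0$, so that $\sum_lb_l=\theta$.

Since $z_{k+1}^{mj}-y_k^{mj}$ equals $u$ for $m=j$ and vanishes otherwise,
$$\delta_k^{ml}+\delta_{k+1}^{lm}=z_k^{lj}-y_{k+1}^{lj}+u\,\mathbb 1\{m=j\}.\tag{6}$$
For $l$ with $b_l>0$, let $\tau_l=\sum_{m\ne j}O_{ml}$. By (2), $O_{ll}\ge O_{jl}$, and so $\tau_l\ge\theta_k^l>0$. For $m,l\ne j$ define $f_{ml}=b_lO_{ml}/\tau_l$, with $f_{ml}=0$ if $b_l=0$. Then $\sum_{m\ne j}f_{ml}=b_l$, and (6) gives
$$\theta u=\sum_{l\ne j}b_l\big(\delta_k^{jl}+\delta_{k+1}^{lj}\big)-\sum_{l,m\ne j}f_{ml}\big(\delta_k^{ml}+\delta_{k+1}^{lm}\big).$$
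Subtracting $\theta\sum_lp_l\delta_k^{jl}=0$, we obtain
$$\theta u=\sum_l(b_l-\theta p_l)\delta_k^{jl}+\sum_{l\ne j}b_l\delta_{k+1}^{lj}-\sum_{l,m\ne j}f_{ml}\big(\delta_k^{ml}+\delta_{k+1}^{lm}\big).\tag{7}$$

Collect the differences that have positive weight in $E_k^j$ into a vector $\delta$. Use these weights to define an inner product, so that $\|\delta\|_w^2=E_k^j$. Then (7) reads $\theta u=\langle\varphi,\delta\rangle_w$, where each entry of $\varphi$ is a coefficient in (7) divided by its weight. Therefore
$$\|\varphi\|_w^2=\sum_l\frac{(b_l-\theta p_l)^2}{p_l}+\sum_{l\ne j}\frac{b_l^2}{p'_l}+\sum_{l,m\ne j}\left(\frac{2f_{ml}^2}{[W_k]_{ml}}+\frac{2f_{ml}^2}{[W_{k+1}]_{lm}}\right).$$
Because $b_l\le\min\{p_l,p_l'\}$, the first sum is at most $\theta-\theta^2$ and the second is at most $\theta$. Both denominators in the third sum are at least $O_{ml}$, so that sum is at most $4\sum_{l:\,b_l>0}b_l^2/\tau_l$. Hence $\|\varphi\|_w^2\le\Lambda$. The Cauchy–Schwarz inequality gives $\theta^2u^2\le\Lambda E_k^j$, which proves (4).

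Let $o$ be the vector that equals $1$ on the coordinates belonging to $D^{\rm out}_{k+1,j}$ and $0$ elsewhere. Then $\|o\|_w\le1$, $\langle\varphi,o\rangle_w=\theta$ and $\hat E_k^j=\|\delta-uo\|_w^2$. Thus
$$\hat E_k^j\le2\|\delta-u\varphi\|_w^2+2u^2\|\varphi-o\|_w^2\le2(E_k^j-u^2)+4(\Lambda-2\theta+1)u^2 ,$$
and Lemma 1 gives (5). ∎

Define $V(\mathbf z)=2\sum_i\big(\Phi(z^i)-\Phi(x^*)\big)$ and
$$U_k=V(\mathbf y_k)+\sum_ja_j\big(D^{\rm in}_{k,j}+\tfrac12D^{\rm far}_{k,j}\big).$$

**Lemma 4.** *We have $U_k\le V(\mathbf z_k)$ and*
$$U_k-U_{k+1}=\sum_j\Big[a_jE_k^j-2g_k^ju_k^j-(a_j+\gamma)(u_k^j)^2\Big]+\gamma D_{k+1}(\mathbf z_{k+1}\mathbf 1).\tag{8}$$

*Proof.* The quadratic part of $V(\mathbf z)$ is $\sum_ja_j\|\mathbf ze_j\|^2+\gamma\|\mathbf z\mathbf 1\|^2$. Its linear part depends only on the column sums, which averaging preserves. Hence
$$V(\mathbf z_k)-V(\mathbf y_k)=\sum_ja_jD_k(\mathbf z_ke_j)+\gamma D_k(\mathbf z_k\mathbf 1),$$
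which proves the first claim. The correction changes only entry $j$ of row $j$, so
$$V(\mathbf z_{k+1})-V(\mathbf y_k)=\sum_j\big[2g_k^ju_k^j+(a_j+\gamma)(u_k^j)^2\big].$$
Combining this with the preceding identity at time $k+1$ gives (8). ∎

### D. Proof of Theorem 1

In this proof, the constants $c,K>0$ and $q\in(0,1)$ are independent of $k$ and may change from line to line.

*Step 1: Infeasible estimates.* Fix $j$ and let $[\xi_k]_i=\operatorname{dist}(z_k^{ij},X_j)$. By convexity of the distance, $\xi_{k+1}\le W_k\xi_k$. Also $[\xi_k]_j=0$ for $k\ge1$, so Lemma 2 applies. It follows that the iterates are bounded and that $\eta_k^j=\Pi_{X_j}[y_k^{jj}]-y_k^{jj}$ satisfies $|\eta_k^j|\le Kq^k$.

The projection inequality for $x_{k+1}^j$, tested at the point $\Pi_{X_j}[y_k^{jj}]$, gives $(u_k^j+\alpha_k^jg_k^j)(u_k^j-\eta_k^j)\le0$. Hence
$$-g_k^ju_k^j\ge(u_k^j)^2/\alpha_k^j-Kq^k .$$

*Step 2: Descent.* Substituting this into (8) yields
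$$U_k-U_{k+1}\ge\sum_j\Big[a_j\big(E_k^j-(1-R_k^j)(u_k^j)^2\big)+\Big(\frac2{\alpha_k^j}-\gamma-a_jR_k^j\Big)(u_k^j)^2\Big]-Kq^k .$$
The first term in the bracket is nonnegative by (4). The coefficient in the second is at least $\chi/\alpha_k^j\ge\chi\gamma/2$. With $H_k=\sum_j\big(E_k^j+(u_k^j)^2\big)$, we conclude that
$$cH_k\le U_k-U_{k+1}+Kq^k.\tag{9}$$
Since $U_k$ is bounded, the tail sums $S_k=\sum_{t\ge k}H_t$ are finite.

*Step 3: An error bound.* For $k\ge1$ let $T_k=S_{k-1}-S_{k+2B}$, and consider the rounds $k\le t<k+2B$. We have $D_t(\mathbf z_te_j)\le E_{t-1}^j+E_t^j\le T_k$. Hence, in every column, $|\delta_t^{il}|\le K\sqrt{T_k}$ whenever $[W_t]_{il}>0$. Now
$$z_t^{lj}-z_t^{ij}=\delta_t^{il}-\delta_t^{ii},\qquad z_{t+1}^{ij}-z_t^{ij}=-\delta_t^{ii}+u_t^j\,\mathbb 1\{i=j\}.$$
So both the differences between neighbors and the changes between rounds are at most $K\sqrt{T_k}$. By Assumption 1, the union of the graphs over these rounds is connected. Therefore all rows of $\mathbf z_k$, all rows of $\mathbf y_k$ and the action profile $x_{k+1}$ lie within $K\sqrt{T_k}$ of one another.

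The projection inequality also gives $(g_k^j+u_k^j/\alpha_k^j)(x_j^*-x_{k+1}^j)\ge0$. Summing over $j$, we get
$$\langle F(x_{k+1})+r_k,\;x^*-x_{k+1}\rangle\ge0$$
for some $r_k$ with $\|r_k\|\le K\sqrt{T_k}$. Adding (1) at $x=x_{k+1}$ gives $\mu\|x_{k+1}-x^*\|\le\|r_k\|$. Consequently,
$$\|\mathbf z_k-\mathbf x^*\|^2\le KT_k.\tag{10}$$
In particular, $\mathbf z_k\to\mathbf x^*$ and $U_k\to0$.

*Step 4: Linear rate.* Expanding $\Phi$ at $x^*$ gives
$$V(\mathbf z_k)\le K\|\mathbf z_k-\mathbf x^*\|^2+2\sum_jF_j(x^*)\sum_i(z_k^{ij}-x_j^*).$$
Suppose that $F_j(x^*)\ne0$. Then $x_j^*$ is an endpoint of $X_j$, and $-F_j(x^*)$ points out of $X_j$. Since $y_k^{jj}\to x_j^*$, $g_k^j\to F_j(x^*)$ and $\alpha_k^j\ge\chi$, we have $x_k^j=x_j^*$ for all large $k$. Lemma 2, applied to $[\xi_k]_i=|z_k^{ij}-x_j^*|$, shows that the double sum is at most $Kq^k$.

We now sum (9) from $k$ to infinity and use $U_k\le V(\mathbf z_k)$ and (10). This gives
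$$S_{k+2B}\le S_k\le K(S_{k-1}-S_{k+2B})+Kq^k .$$
Hence $S_{k+2B}\le\frac K{K+1}S_{k-1}+q^k$, and $S_k$ decays at a linear rate. By (10), so does $\|\mathbf z_k-\mathbf x^*\|$. The statement about (3) follows from Lemma 1. ∎

### E. Proof of Theorem 2

Choose a rational $\rho'\in(0,\rho)$ for which the strict inequality in the hypothesis still holds. All limits below are taken as $n\to\infty$ along values for which the group sizes are integers.

*The game.* All capacities equal $2$. There are $N_1$ *active* MEDs with $h_i=\bar P-a-\gamma N_1$, where $\bar P$ is large enough that $h_i>0$. The other MEDs are *relays* with $h_i=\bar P$. By (1), $x_i^*=1$ for active MEDs and $x_i^*=0$ for relays.

We initialize the columns of the relays at zero. They remain zero as long as all estimates are nonnegative, because the gradients of the relays are then nonnegative.

For each active $j$, we construct a column of period two, with entries in $[0,2]$, that obeys the averaging rule at every $i\ne j$ and satisfies
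$$z_k^{jj}=1+(-1)^k,\qquad y_k^{jj}=1+(-1)^kr,\qquad\sum_ly_k^{jl}=N_1+(-1)^ks$$
for some numbers $r$ and $s$. Then $g_k^j=(-1)^k(ar+\gamma s)$. The projection returns the required value $1-(-1)^k$ provided that
$$\alpha(ar+\gamma s)\ge1+r.\tag{11}$$

*(a)* Take $n$ disjoint cliques, each consisting of $n$ active MEDs. Add $m$ relays adjacent to everyone, where $m/(n+m)=\rho'$. Links inside a clique have weight $\varepsilon=1/(n+m+1)$. An active MED puts total weight $\kappa=m/(N+1)\to0$ on the relays, so its self-weight $1-(n-1)\varepsilon-\kappa$ tends to $\rho'$. A relay has self-weight $2/(N+1)$. The turnover is therefore at most $\rho$ for large $n$, and the minimum degree tends to infinity.

For active $j$, let $v^{(j)}$ solve
$$v_j=1,\qquad v_i=-[Wv]_i\quad\text{for }i\ne j .$$
Since the graph is connected, deleting row and column $j$ from $W$ leaves a matrix of spectral radius below $1$. The solution is thus unique and is the limit of the fixed-point iteration. That iteration preserves $[-1,1]^N$, so $v^{(j)}\in[-1,1]^N$. We take $\mathbf 1+(-1)^kv^{(j)}$ as column $j$ of $\mathbf z_k$.

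By symmetry, the other members of the clique of $j$ share a value $\nu$. Their equation gives $|(2-\varepsilon-\kappa)\nu+\varepsilon|\le\kappa$, so $\nu\to0$. Hence $r=[Wv^{(j)}]_j\to\rho'$, and $r$ does not depend on $j$.

Next, $(I+W)v^{(j)}=(1+r)e_j$. By symmetry, the vector $\psi=\sum_{j\text{ active}}v^{(j)}$ takes one value $\psi_1$ on the active MEDs and one value $\psi_2$ on the relays. With $\kappa'=n^2/(N+1)\le1$, these values satisfy
$$(2-\kappa)\psi_1+\kappa\psi_2=1+r,\qquad\kappa'\psi_1+(2-\kappa')\psi_2=0 .$$
The second equation gives $|\psi_2|\le|\psi_1|$, and the first then gives $\psi_1\to(1+\rho')/2$. Therefore
$$s=[W\psi]_j=1+r-\psi_1\to(1+\rho')/2 .$$
The inequality $\alpha>\alpha^*(\rho')$ says exactly that (11) holds strictly in the limit. So (11) holds for large $n$.

*(b)* There is a single active MED $j$. Place three groups of relays on a line: $A_0$ at $5/4$, $A_1$ at $-5/4$ and $A_2$ at $0$. Their sizes are $m$, $m$ and $n-m$, where $m=\rho'n$. In round $k$, MED $j$ is at $(-1)^k/2$, and the communication range is $1$.

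Each group is a clique, and there are no links between groups. MED $j$ is adjacent to $A_2\cup A_0$ in even rounds and to $A_2\cup A_1$ in odd rounds. Its links have weight $\varepsilon=1/(n+2)$, its self-weight is $2\varepsilon$, and its retained weight $(n-m)\varepsilon$ tends to $1-\rho'$. The retained weight of every relay tends to $1$. Thus the turnover is at most $\rho$ for large $n$, all degrees tend to infinity, and all entries of $W_k$ tend to zero.

Let $\nu=-\varepsilon/(2-\varepsilon)$. Let column $j$ equal $2$ on $A_0$, $0$ on $A_1$, and $1+(-1)^k\nu$ on $A_2$. The groups $A_0$ and $A_1$ hear from MED $j$ only when it agrees with them, so their values never change. The averaging rule holds on $A_2$ because $(1-\varepsilon)\nu+\varepsilon=-\nu$. Finally,
$$s=r=\varepsilon\big(2+m+(n-m)\nu\big)\to\rho' .$$
Since $\alpha(a+\gamma)\rho'>1+\rho'$, condition (11) holds for large $n$. ∎

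### F. Proof of Theorem 3

*(a)* In this part, $K$ denotes absolute constants. Every $\mathbb G_k$ is connected because $\sigma<1$, and $R_k^j\le4\rho$ by Lemma 1. Hence Theorem 1 applies. Since $x^*$ is interior, $F(x^*)=0$ and $u_k=-\alpha g_k$ for all large $k$. We consider only such $k$.

Let $\Delta_k=U_k-U_{k+1}$. From (8) and $\gamma+4a\rho\le1/\alpha$,
$$\Delta_k\ge\sum_ja_j\big(E_k^j-(1-4\rho)(u_k^j)^2\big)+\frac{\|u_k\|^2}\alpha+\gamma D_{k+1}(\mathbf z_{k+1}\mathbf 1).\tag{12}$$
Every term on the right is nonnegative, by (4). Together with (5), this gives
$$\sum_ja_j\hat E_k^j\le K\Delta_k.\tag{13}$$

Let $\bar z_k$ be the average row of $\mathbf z_k$, which is also that of $\mathbf y_k$. Define $\tilde{\mathbf y}_k=\mathbf y_k-\mathbf 1\bar z_k^{\mathsf T}$ and
$$\Omega_k=\sum_ja_j\|\tilde{\mathbf y}_ke_j\|^2+\gamma\|\tilde{\mathbf y}_k\mathbf 1\|^2 .$$
We first bound $\Omega_k$. A weighted mean minimizes the weighted squared deviation, and $y_k^{lj}-y_{k+1}^{ij}=\delta_{k+1}^{il}-u_k^j\,\mathbb 1\{l=j\}$. Hence
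$$D_{k+1}(\mathbf y_ke_j)\le\sum_{i,l}[W_{k+1}]_{il}\big(y_k^{lj}-y_{k+1}^{ij}\big)^2\le2\hat E_k^j+2\hat E_{k+1}^j+2\rho(u_k^j)^2 .$$
Here the rows $i\ne j$ contribute at most $2\hat E_k^j$, and the row $i=j$ contributes at most $2D^{\rm in}_{k+1,j}+2\rho(u_k^j)^2$. Since $\mathbf y_k\mathbf 1=\mathbf z_{k+1}\mathbf 1-u_k$, we also have
$$D_{k+1}(\mathbf y_k\mathbf 1)\le2D_{k+1}(\mathbf z_{k+1}\mathbf 1)+2\|u_k\|^2 .$$
For any vector $v$ with mean $\bar v$, $D_{k+1}(v)\ge(1-\sigma)\|v-\bar v\mathbf 1\|^2$. So (12) and (13) yield
$$\Omega_k\le\frac{K(\Delta_k+\Delta_{k+1})}{1-\sigma}.\tag{14}$$

We next bound the game mapping at the average row. We have
$$F_j(\bar z_k)=-u_k^j/\alpha-a_j\tilde y_k^{jj}-\gamma[\tilde{\mathbf y}_k\mathbf 1]_j,$$
$$\tilde y_k^{jj}=[W_k\tilde{\mathbf y}_{k-1}]_{jj}+\big([W_k]_{jj}-1/N\big)u_{k-1}^j .$$
All entries of $W_k$ are at most $\rho$. Hence its rows have squared norm at most $\rho$, and $\rho\ge1/N$. It follows that
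$$\|F(\bar z_k)\|^2\le K\Big(\frac{\|u_k\|^2}{\alpha^2}+a\rho\,\Omega_{k-1}+(a\rho)^2\|u_{k-1}\|^2+\gamma\Omega_k\Big).$$
Using $a\rho\le1/\alpha$, $\gamma\le1/\alpha$, (12) and (14), we obtain
$$\|F(\bar z_k)\|^2\le\frac{K(\Delta_{k-1}+\Delta_k+\Delta_{k+1})}{\alpha(1-\sigma)} .$$

Finally,
$$V(\mathbf y_k)=N(\bar z_k-x^*)^{\mathsf T}M(\bar z_k-x^*)+\Omega_k\le\frac N\mu\|F(\bar z_k)\|^2+\Omega_k,$$
and $U_k\le V(\mathbf y_k)+\sum_ja_j\hat E_k^j$. Also $\alpha\mu\le N$, because $\mu\le a+\gamma\le2a$ and $\alpha\le1/(4a\rho)\le N/(4a)$. Combining these bounds,
$$U_{k+2}\le U_k\le\frac{KN}{\alpha\mu(1-\sigma)}\,(U_{k-1}-U_{k+2}).$$
Thus, over every three rounds, $U_k$ decreases by the factor $\big(1+\alpha\mu(1-\sigma)/(KN)\big)^{-1}$. We have $U_k\ge\mu\|\mathbf y_k-\mathbf x^*\|^2$, and $\mathbf z_{k+1}-\mathbf x^*$ is a fixed linear function of $\mathbf y_k-\mathbf x^*$. This proves (a).

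*(b)* Let $\lambda_2<1$ be the second largest eigenvalue of $W$, and let $\zeta_0=1-3\alpha\mu/N\ge1/2$. For $\zeta\in(\lambda_2,1)$ define the symmetric matrices
$$G(\zeta)=W(\zeta I-W)^{-1},\qquad A(\zeta)=I+\alpha\operatorname{diag}\big(a_jG_{jj}(\zeta)\big)+\alpha\gamma G(\zeta).$$
Suppose that $A(\zeta)u=0$ for some $u\ne0$ and $\zeta>0$, and put
$$\mathbf z_k=\mathbf x^*+\zeta^k(\zeta I-W)^{-1}\operatorname{diag}(u).$$
Then $\mathbf z_{k+1}=W\mathbf z_k+\zeta^k\operatorname{diag}(u)$ and $\alpha g_k=\zeta^k(A(\zeta)-I)u=-\zeta^ku$. If $u$ is scaled to be small, the projections are inactive, and this is a trajectory with convergence factor $\zeta$. It remains to find $\zeta\ge\zeta_0$ at which $A(\zeta)$ is singular.

Write $G=-\mathbf 1\mathbf 1^{\mathsf T}/(N(1-\zeta))+G^\perp$. Then
$$A(\zeta)=I-\frac{\alpha M}{N(1-\zeta)}+\alpha\operatorname{diag}(a_jG^\perp_{jj})+\alpha\gamma G^\perp ,$$
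which is negative definite for $\zeta$ close to $1$. The matrix $G^\perp$ vanishes on $\mathbf 1$ and has the eigenvalue $\lambda/(\zeta-\lambda)$ for each eigenvalue $\lambda\ne1$ of $W$. For $\zeta\ge1/2$ this number is at least $\max\{\lambda/\zeta,-2/3\}$. Hence $G^\perp\succeq-\frac23I$ and, by (2), $G^\perp_{jj}\ge(W_{jj}-1/N)/\zeta\ge0$.

If $\zeta_0>\lambda_2$, then $A(\zeta_0)\succeq\frac13(I-M/\mu)$, so the largest eigenvalue of $A(\zeta_0)$ is nonnegative. If $\zeta_0\le\lambda_2$, the largest eigenvalues of $G^\perp$ and of $A(\zeta)$ tend to $+\infty$ as $\zeta\downarrow\lambda_2$. In either case, by continuity, the largest eigenvalue of $A(\zeta)$ vanishes at some $\zeta\in[\zeta_0,1)$ with $\zeta>\lambda_2$. ∎
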